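# Tractable satisficing measures in log-concave markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brown and Sim impose quasi-concavity on satisficing measures partly so that they can be optimized. We determine what optimization requires when returns are jointly log-concave, without assuming symmetry or independence. We first show that the positions of variance at most one in an $n$-factor market can be covered by $n^{\mathrm{poly}(1/\epsilon)}$ convex sets, on each of which mean and variance determine the distribution to within $\epsilon$. An exponent of this form is necessary.

We then study continuous, law-invariant measures of a fixed number of payoffs. The investor knows means and covariances, can sample returns, and must come within a fixed additive error of the best position whose scale lies in a fixed range. If the number of inequality constraints is fixed, *every* such measure can be optimized in randomized polynomial time, including success probability, value-at-risk and the usual prospect theory values. Under arbitrary linear constraints, and assuming NP ≠ RP, a measure can be so optimized *if and only if* independent normal noise never raises its value. This condition is much weaker than quasi-concavity. The proofs use the recent resolution of the Kannan–Lovász–Simonovits conjecture.

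**Keywords:** satisficing, aspiration levels, log-concave distributions, mean-variance analysis, fund separation, portfolio optimization, computational complexity.

## 1 Introduction

Simon [28] argued that people pursue aspiration levels because maximizing is computationally beyond them. Yet the most direct way to pursue an aspiration level under risk, maximizing the probability of reaching it, is itself a non-convex problem. Brown and Sim [5] respond by introducing quasi-concave satisficing measures (QSMs), which reward diversification and reduce to convex programming. They show that CVaR measure is the largest law-invariant QSM below the success probability. They also note that the gap can be large, but that for normal returns both measures select the position with the best Sharpe ratio.

This leaves a basic question open. Which measures can an investor actually optimize, and how much of the normal case survives when returns are skewed and dependent? We answer it for log-concave returns.

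Earlier results cover special cases. Exact mean-variance analysis and exact fund separation require special distributions; see Chamberlain [6] and Ross [26]. For symmetric log-concave returns, the success probability has convex level sets above one half (Lagoa, Li and Sznaier [17]). Otherwise the standard remedy is a conservative convex approximation (Nemirovski and Shapiro [23]). Some assumption on the distribution is needed, since in general it is NP-hard to tell a success probability near one from a success probability near one half (Guruswami and Raghavendra [12]).

The closest work concerns *independent* risks, for which Li and Yuan [21] and Daskalakis et al. [9] give approximation schemes for various non-concave objectives. A key device there, due to Servedio [27], is to enumerate the few large holdings and treat the rest as normal. A general log-concave market has no coordinates in which this works. Klartag's central limit theorem [14] says that most of its portfolios are nearly normal, but an optimizer may seek out the exceptions. We know of no published description of the exceptions that is strong enough for optimization.

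We make three contributions.

1. We prove that every log-concave market is *piecewise* a mean-variance market. For fixed accuracy and bounded variance, polynomially many convex pieces suffice. In addition, every such position is distributed nearly as a constant, plus a bounded number of funds from a list of polynomial length, plus independent normal noise.

2. We show that, with a fixed number of inequality constraints, every continuous law-invariant measure is tractable in the sense of Definition 1. In particular, for log-concave returns, the success probability itself can be maximized to any fixed accuracy over the feasible set of Brown and Sim's portfolio problem (21).

3. We characterize the continuous law-invariant measures that remain tractable under arbitrary linear constraints. Unless NP = RP, they are exactly those averse to independent normal noise.

The word *tractable* needs a comment. It means polynomial time for each fixed accuracy. The degrees of our polynomials are very large, so the results locate the boundary of polynomial time and do not supply practical methods.

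Section 2 gives the model and examples, Section 3 the structure theorems, and Section 4 the results on optimization.

## 2 Defining tractable measures

A random vector is *log-concave* if it has a log-concave density on some affine subspace. Constants are included, and the class is closed under affine maps and independent sums. Let $\xi\in\mathbb R^n$, $n\ge2$, be a log-concave vector of risk factors with mean zero and identity covariance. A position with $k$ attributes is
$$X=b+B^\top\xi,\qquad b\in\mathbb R^k,\quad B\in\mathbb R^{n\times k}.$$
As in [5], the aspiration level has already been subtracted, and it may be a benchmark that is affine in $\xi$. The setting of [5] is $k=1$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the $L^2$ norm. The letters $c,C$ denote positive universal constants. The vector $G_\Gamma$ is centered normal with covariance $\Gamma\succeq0$, independent of everything else. Laws are compared in the Wasserstein distance
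$$d(X,Y)=\sup\{\mathbb E\varphi(X)-\mathbb E\varphi(Y):\varphi\text{ is 1-Lipschitz}\}.$$
Log-concave laws on $\mathbb R^k$ with a given bound on second moments have uniformly exponential tails and form a compact set under $d$.

Let $\mathcal L$ be the set of log-concave laws on $\mathbb R^k$ with no component identically zero. We exclude zero because the axioms of [5] force every satisficing measure to jump there. Let $\mathcal L_R\subset\mathcal L$ be the compact set on which $1/R\le\|X_a\|_2\le R$ for all $a$. A *criterion* is a continuous function $\rho:\mathcal L\to\mathbb R$. It need not be monotone.

An *instance* consists of rational affine maps $b(w)$, $B(w)$ and a nonempty polyhedron $W$, given by rational equalities and inequalities. We assume that $X_w=b(w)+B(w)^\top\xi$ has its law in $\mathcal L$ for every $w\in W$. In other words, no feasible decision replicates an aspiration level exactly. The investor thus knows means and covariances. She learns anything else about $\xi$ from independent observations, read to polynomially many bits.

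**Definition 1.** A criterion $\rho$ is *tractable* on a class of instances if, for every fixed $R\ge1$ and $\epsilon>0$, there is a randomized polynomial-time algorithm with the following guarantee. Whatever the log-concave law of $\xi$, with probability at least $2/3$ it returns $w\in W$ with
$$\rho(X_w)\ \ge\ \sup\{\rho(X_v):v\in W,\ X_v\in\mathcal L_R\}-\epsilon.\tag{1}$$

The guarantee refers to the true distribution, not to the sample.

### 2.1 Aversion to normal noise

**Definition 2.** A criterion is *averse to normal noise* if $\rho(X)\ge\rho(X+G_\Gamma)$ for all $X\in\mathcal L$ and all $\Gamma\succeq0$.

Every law-invariant QSM satisfies this inequality, because $X$ is the average of the identically distributed positions $X+G_\Gamma$ and $X-G_\Gamma$. The converse is far from true, as Examples 4 and 5 show.

### 2.2 Examples

**Example 1. (Probability measure):** The function $\mathbb P\{X\ge0\}$ is a criterion, since no law in $\mathcal L$ charges the boundary of the orthant. For $k>1$ it is the probability of meeting $k$ targets at once. It is not averse to normal noise, as a negative constant shows.

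**Example 2. (Quantiles and prospect theory):** The negative of value-at-risk at a fixed level is a criterion. So is the cumulative prospect theory value, for a continuous value function of polynomial growth and Hölder continuous weighting functions.

**Example 3. (Regimes and heavy tails):** Suppose returns follow one of $k$ log-concave regimes with fixed probabilities, and each regime can be sampled. Stack independent copies of the regimes' factors in $\xi$, and let $X_a$ be the payoff in regime $a$. The success probability of the mixture is then a criterion of $X$. Likewise, for $k=1$ and a fixed independent scale $S>0$, the function $\mathbb P\{\mathbb EX+S(X-\mathbb EX)\ge0\}$ is a criterion. This covers multivariate Student returns.

**Example 4. (Higher moments):** For $a\ge0$ and any continuous function $\psi$ of finitely many cumulants of order at least three, $\mathbb EX-a\operatorname{Var}X+\psi$ is averse to normal noise. An arbitrarily strong taste for skewness is allowed.

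**Example 5. (Distortions):** Let $q_X$ be the quantile function of $X$. Let $h$ be nondecreasing and Hölder continuous, with $h(0)=0$ and $h(1)=1$. The criterion
$$\rho_h(X)=\int_0^1q_X\,dh$$
is averse to normal noise if and only if $h(p)\ge p$ for all $p$. By contrast, $-\rho_h$ is a convex risk measure only if $h$ is concave. The proof, which is related to Quiggin's monotone risk aversion [24], is in the Appendix.

## 3 A piecewise mean-variance representation of log-concave markets

Our one deep input from convex geometry is the Kannan–Lovász–Simonovits inequality. We use the form proved by Bizeul, Klartag and Lehec [4, Theorem 1.1], who build on a criterion of Song and Zhang; see also [1]. For every log-concave $Y$ in any dimension and every locally Lipschitz, square-integrable $f$,
$$\operatorname{Var}f(Y)\le C\,\|\operatorname{Cov}Y\|\;\mathbb E|\nabla f(Y)|^2.\tag{2}$$

Let $\mathcal B$ be the set of $n\times k$ matrices whose columns have length at most one.

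**Theorem 1.** *Let $\xi\in\mathbb R^n$ be log-concave with mean zero and identity covariance, and let $0<\epsilon\le1/2$. Then $\mathcal B$ is a union of at most $n^{(k/\epsilon)^C}$ convex sets with the following property. If $B_0,B_1$ lie in the same set, and $\Gamma_0,\Gamma_1\succeq0$ satisfy $B_0^\top B_0+\Gamma_0=B_1^\top B_1+\Gamma_1$, then*
$$d\big(B_0^\top\xi+G_{\Gamma_0},\ B_1^\top\xi+G_{\Gamma_1}\big)\le\epsilon.\tag{3}$$

*Proof.* In the Appendix. □

Within one piece, positions with equal means and covariances have nearly the same law, and any extra variance acts as independent normal noise. A normal market needs only one piece.

**Remark 1.** The exponent must grow polynomially in $1/\epsilon$. For $k=1$ and independent centered exponential factors, at least $n^{c/\epsilon^2}$ pieces are needed when $\epsilon$ is small and $n$ is large. The Appendix gives the calculation.

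### 3.1 Thin seminorms

The pieces are balls of a seminorm that is very small in most directions.

**Definition 3.** A seminorm $N$ on $\mathbb R^n$ or $\mathbb R^{n\times k}$ is *$K$-thin* if $N(u)\le K|u|$ for all $u$, and $\mathbb EN(g)\le K\sqrt{\log n}$ for standard normal $g$.

The model case is the maximum norm, which governs the central limit theorem for independent factors. We extend a seminorm from $\mathbb R^n$ to matrices by summing over columns. This turns a $K$-thin seminorm into a $kK$-thin one.

**Lemma 1.** *(a) Let $M$ be a bilinear map from $\mathbb R^n\times\mathbb R^n$ to a Hilbert space. Suppose that, for all vectors $v$ and matrices $A$,*
$$\sum_i|M(e_i,v)|^2\le K^2|v|^2,\qquad\Big|\sum_{i,j}A_{ij}M(e_i,e_j)\Big|\le K|A|.\tag{4}$$
*Then $N(u)=\sup_{|v|\le1}|M(u,v)|$ is $3K$-thin.*

*(b) Let $N$ be $K$-thin, $\gamma>0$ and $\lambda=\gamma/(2K\sqrt{\log n})$. For every $u$,*
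$$\mathbb P\{N(u-\lambda g)\le\gamma\}\ge\tfrac12\,n^{-2K^2|u|^2/\gamma^2}.$$
*The Euclidean ball of radius $r$ has a $2\gamma$-net for $N$ with at most $2n^{2K^2r^2/\gamma^2}$ points.*

Part (a) follows from the noncommutative Khintchine inequality. Part (b) is the dual Sudakov inequality of Pajor and Tomczak-Jaegermann, with Talagrand's proof [18, §3.3]. The main new step is that every log-concave law has a thin seminorm of its own.

**Lemma 2.** *Under the hypotheses of Theorem 1, there is a $(k/\epsilon)^C$-thin seminorm $N$ on $\mathbb R^n$ with the following property. If $B_0,B_1\in\mathcal B$ and $N(B_1-B_0)\le\epsilon^2/(32k^2)$, then (3) holds for all $\Gamma_0,\Gamma_1$ as in Theorem 1.*

The proof uses a Stein kernel (Courtade, Fathi and Pananjady [8]) in the form given by the Helffer–Sjöstrand representation [13], after a localization step in the manner of Eldan [10]. We bound the kernel's fluctuations by differentiating once more, as in Chatterjee [7].

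### 3.2 A separation theorem

Call a payoff $f^\top\xi$ a *fund*. Funds need not be feasible for any particular investor.

**Theorem 2.** *Under the hypotheses of Theorem 1, there is a set $F\subset\mathbb R^n$ of at most $n^{(k/\epsilon)^C}$ funds with the following property. For every $B\in\mathcal B$ there is an orthogonal projection $P$ onto the span of at most $(k/\epsilon)^C$ members of $F$ such that*
$$d\big(B^\top\xi,\ (PB)^\top\xi+G_\Gamma\big)\le\epsilon,\qquad\Gamma=B^\top(I-P)B.$$

*Proof.* In the Appendix. □

The separation theorem of [5] gives one fund for one coherent satisficing measure. Theorem 2 is approximate, but its list does not depend on preferences. It extends the split into large and small holdings from independent factors to all log-concave ones.

## 4 Portfolio optimization using law-invariant measures

The seminorm of Lemma 2 is defined from the density of $\xi$. To work from observations we use a second one, built from cumulants, whose constants are not explicit.

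**Lemma 3.** *For fixed $k$ and $\epsilon$ there are $K,\delta>0$ with the following property. From polynomially many observations one can construct, in polynomial time, a seminorm $\hat N$ on $\mathbb R^{n\times k}$ that is a sum of operator norms of matrices depending linearly on its argument. With probability at least $0.99$, it is $K$-thin, and*
$$\hat N(B-B^*)\le\delta,\quad|B^\top B+\Gamma-B^{*\top}B^*|\le\delta\quad\Longrightarrow\quad d(B^\top\xi+G_\Gamma,\ B^{*\top}\xi)\le\epsilon/2$$
*for all $\Gamma\succeq0$ and all $B,B^*\in2\mathcal B$.*

Related bounds on moment and cumulant tensors appear in Kothari, Steinhardt and Steurer [16] and in [4]. Contracting a tensor with a random vector, as we do next, is a device from tensor decomposition; see Ma, Shi and Steurer [22].

### 4.1 Reproducing an unknown position

By Lemma 1(b), a random normal matrix identifies the piece containing the optimum with inverse polynomial probability. Within a piece, an upper bound on the covariance is a convex constraint.

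**Algorithm 1.** *(Random pieces)*

**Input:** An instance, the seminorm $\hat N$, a tolerance $\gamma$, and a finite grid of pairs $(b^\circ,\Sigma)$.

**Output:** A list of pairs $(w,\Gamma)$.

1. Draw a standard normal $g\in\mathbb R^{n\times k}$, and take $\lambda$ as in Lemma 1(b).
2. For each grid point, look for $w\in W$ with
$$|b(w)-b^\circ|\le\gamma,\qquad B(w)^\top B(w)\preceq\Sigma,\qquad\hat N(B(w)-\lambda g)\le\gamma.\tag{5}$$
Accept a violation of at most $\gamma$ in each of these three constraints.
3. For each $w$ found, record $w$ and $\Gamma=\Sigma+\gamma I-B(w)^\top B(w)$.
4. Repeat Steps 1–3 a total of $\lceil10\,n^{2K^2k/\gamma^2}\rceil$ times.

The algorithm may remove normal noise that the investor wanted to keep. When there are few inequalities, a second algorithm rebuilds that noise from feasible trades.

**Theorem 3.** *Fix $k$ and $\epsilon>0$.*

*(a) A randomized polynomial-time algorithm outputs a list of pairs $(w,\Gamma)$, with $w\in W$ and $\Gamma\succeq0$, that has the following property. For each fixed $w^*\in W$ whose attributes have $L^2$ norm at most one, with probability at least $0.9$ some pair satisfies*
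$$d(X_w+G_\Gamma,\ X_{w^*})\le\epsilon.$$

*(b) If $W$ has any number of equalities but at most $\ell$ inequalities, with $\ell$ fixed, the same holds with $\Gamma=0$ in every pair.*

*Proof.* In the Appendix. □

### 4.2 The tractable measures

**Theorem 4.** *Let $\rho$ be a criterion on a fixed number of attributes.*

*(a) For each fixed $\ell$, $\rho$ is tractable on instances with at most $\ell$ inequalities.*

*(b) If $\rho$ is averse to normal noise, it is tractable on all instances.*

*(c) If $\rho$ is not averse to normal noise and is tractable on all instances, then NP = RP.*

*Proof.* In the Appendix. □

Part (c) adapts the reduction from two-prover games to quadratic programming; see Bellare and Rogaway [3]. Together, (b) and (c) show that a taste for normal noise is the only obstruction to tractability in log-concave markets. For example, if NP ≠ RP, the distortion $\rho_h$ of Example 5 is tractable on all instances exactly when $h(p)\ge p$ for all $p$.

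The scale invariance axiom of [5] removes the restriction to $\mathcal L_R$.

**Corollary 1.** *Let $k=1$ and let $\rho$ be a scale invariant criterion. In Theorem 4(a) and (b), the supremum in (1) may be taken over all of $W$. In particular, for log-concave returns and a fixed number of inequalities, $\mathbb P\{X_w\ge0\}$ can be maximized over $W$ to any fixed additive accuracy in randomized polynomial time.*

*Proof.* In the Appendix. □

Two limitations should be noted. The polynomial dependence of the exponent on $1/\epsilon$ is proved only for Theorems 1 and 2, not for the algorithms. Also, the hard instances in Theorem 4(c) use both equalities and inequalities. We do not settle the case where $W$ is just the long-only simplex and $\rho$ is not averse to normal noise.

## Appendix: Proofs

### Example 5

*Proof.* Let $Z$ be standard normal and independent of $X$, and put $\Delta=q_{X+\sigma Z}-q_X$. Since $X$ is log-concave, $\Delta$ is nondecreasing (Lewis and Thompson [20]). Also $\int_0^1\Delta=0$, and $\Delta$ grows at most logarithmically at the endpoints. Integration by parts gives
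$$\rho_h(X+\sigma Z)-\rho_h(X)=\int\Delta\,dh=-\int(h(u)-u)\,d\Delta(u).$$
This is nonpositive if $h(u)\ge u$ for all $u$.

Conversely, suppose $h(p)<p$. Let $X$ have density $e^{x/p}$ for $x<0$ and $e^{-x/(1-p)}$ for $x\ge0$. Its distribution function is at most $pe^{x/p}$, with equality for $x\le0$. That of $X+\sigma Z$ is therefore at most $p\exp(x/p+\sigma^2/(2p^2))$, and the gap is $o(\sigma^2)$ locally uniformly in $x<0$.

Hence, for $u<p$, the ratio $\Delta(u)/\sigma^2$ is at least $-1/(2p)$ and tends to this value as $\sigma\to0$. Similarly, for $u>p$ it is at most $1/(2(1-p))$ and tends to that value. By monotonicity the ratio is uniformly bounded. Dominated convergence gives
$$\sigma^{-2}\int\Delta\,dh\ \longrightarrow\ \frac{p-h(p)}{2p(1-p)}>0.\qquad\square$$

### Lemma 1

*Proof.* (a) We may take the Hilbert space to have dimension at most $n^2$. Let $M_i=M(e_i,\cdot)$, so that $N(u)=\|\sum_iu_iM_i\|$. The two conditions in (4) say that $\|\sum_iM_i^\top M_i\|\le K^2$ and $\|\sum_iM_iM_i^\top\|\le K^2$. For $d_1\times d_2$ matrices satisfying these bounds,
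$$\mathbb E\Big\|\sum_ig_iM_i\Big\|\le K\sqrt{2\log(d_1+d_2)}$$
by [29, Theorem 4.1.1]. Here this is at most $3K\sqrt{\log n}$. Taking $A=uv^\top$ in (4) gives $N(u)\le K|u|$.

(b) By Markov's inequality, the symmetric set $\{N\le\gamma/\lambda\}$ has Gaussian measure at least $1/2$. Translating a symmetric set by $x$ multiplies its Gaussian measure by at least $e^{-|x|^2/2}$. Taking $x=u/\lambda$ gives the first claim. Points at $N$-distance greater than $2\gamma$ give disjoint events. This bounds the size of a maximal $2\gamma$-separated set, which is a $2\gamma$-net. □

### Lemma 2

*Proof.* Suppose $Y$ is centered and log-concave with $\operatorname{Cov}Y\preceq\sigma^2I$. By (2), $\operatorname{Var}(Y^\top AY)\le C\sigma^4|A|^2$. By Cauchy–Schwarz, its third cumulant tensor then satisfies
$$|\kappa_3(u,\cdot,\cdot)|\le C\sigma^3|u|.\tag{6}$$
This bound predates (2); see Letwin [19] and the discussion in [4].

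*Step 1: smoothing and localization.* Fix $0<\eta<1$. With independent standard normal vectors $Z,Z'$, put
$$Y=\xi+\eta Z,\qquad\Theta=Y+Z'/\eta.$$
The density of $Y$ is $e^{-V}$, with $V$ smooth and convex. Differentiating under the integral gives
$$\nabla^2V(y)=\eta^{-2}I-\eta^{-4}\operatorname{Cov}(\xi\mid Y=y),\qquad\nabla^3V(y)=-\eta^{-6}\kappa_3(\xi\mid Y=y).$$
We use the Brascamp–Lieb inequality: if a potential has Hessian at least $sI$, the corresponding law satisfies $\operatorname{Var}f\le s^{-1}\mathbb E|\nabla f|^2$. It gives $\operatorname{Cov}(\xi\mid Y=y)\preceq\eta^2I$. By (6),
$$|\nabla^3V(y)(u,\cdot,\cdot)|\le C\eta^{-3}|u|.\tag{7}$$

Given $\Theta=\theta$, the vector $Y$ has potential $V_\theta(y)=V(y)+\eta^2|y-\theta|^2/2$. Its Hessian lies between $\eta^2I$ and $2\eta^{-2}I$, and its third derivative is that of $V$. Let $a(\theta)$ and $S(\theta)$ be the conditional mean and covariance. Then $S(\theta)\preceq\eta^{-2}I$.

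We claim that $h=u^\top a(\Theta)$, which has mean zero, satisfies
$$\|h\|_2\le C\eta|u|.\tag{8}$$
This is a form of the maximal correlation bound of Klartag and Ordentlich [15]. The function $y\mapsto\mathbb E(h\mid Y=y)$ has gradient $\eta\,\mathbb E(hZ'\mid Y=y)$, whose squared length is at most $\eta^2\mathbb E(h^2\mid Y=y)$. By (2), $\|\mathbb E(h\mid Y)\|_2\le C\eta\|h\|_2$. Hence
$$\|h\|_2^2=\mathbb E[u^\top Y\,\mathbb E(h\mid Y)]\le C\eta|u|\,\|h\|_2,$$
which proves (8).

*Step 2: the kernel.* For fixed $\theta$, consider the diffusion
$$dY_t=-\nabla V_\theta(Y_t)\,dt+\sqrt2\,d\beta_t,\qquad Y_0=y,$$
where $\beta$ is a Brownian motion. Let $J_{s,t}$ be the Jacobian of its flow from time $s$ to time $t$. It solves $\partial_tJ_{s,t}=-\nabla^2V_\theta(Y_t)J_{s,t}$, so $\|J_{s,t}\|\le e^{-\eta^2(t-s)}$. Define
$$\tau(\theta,y)=\int_0^\infty\mathbb EJ_{0,t}\,dt.$$
Then $\|\tau(\theta,y)\|\le\eta^{-2}$. Write $\tau$ for the random matrix $\tau(\Theta,Y)$.

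The semigroup $P_t$ of the diffusion is reversible for the conditional law of $Y$. Under that law, $\operatorname{Cov}(f_0,f)=\int_0^\infty\mathbb E\langle\nabla P_tf_0,\nabla f\rangle\,dt$ for Lipschitz $f_0,f$. Taking $f_0(y)=u^\top y$ gives
$$\operatorname{Cov}(u^\top Y,f(Y)\mid\Theta)=\mathbb E[u^\top\tau\nabla f(Y)\mid\Theta].\tag{9}$$

For linear $f$, this says that $\mathbb E(\tau\mid\Theta)=S(\Theta)$. Thus $\mathbb E\tau=(1+\eta^2)I-\operatorname{Cov}a(\Theta)$, and $\|\mathbb E\tau-I\|\le C\eta^2$ by (8). By (8) and (2), $|\mathbb E[hf(Y)]|\le C\eta|u|\sup|\nabla f|$. Averaging (9) over $\Theta$ therefore yields
$$\Big|\mathbb E\big[u^\top Yf(Y)-u^\top\nabla f(Y)\big]-\mathbb E\big[u^\top(\tau-\mathbb E\tau)\nabla f(Y)\big]\Big|\le C\eta|u|\sup|\nabla f|.\tag{10}$$

*Step 3: thinness.* Define $M(u,v)=u^\top(\tau-\mathbb E\tau)v\in L^2$, and let $N$ be the seminorm of Lemma 1(a). The first condition in (4) holds with $K=\eta^{-2}$, because $\|\tau\|\le\eta^{-2}$.

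For the second condition, the derivative of $J_{0,t}$ in $y$ along a unit vector $v$ is
$$-\int_0^tJ_{s,t}\,\nabla^3V(Y_s)(J_{0,s}v,\cdot,\cdot)\,J_{0,s}\,ds.$$
By (7), its Frobenius norm is at most $C\eta^{-5}e^{-\eta^2t}$. So $y\mapsto\tau(\theta,y)$ is $C\eta^{-7}$-Lipschitz into the Frobenius norm. By Brascamp–Lieb,
$$\operatorname{Var}(\langle\tau,A\rangle\mid\Theta)\le C\eta^{-16}|A|^2.$$

The derivative of $S(\theta)$ along $v$ is $\eta^2\kappa_3(Y\mid\Theta=\theta)(v,\cdot,\cdot)$. By (6), its Frobenius norm is at most $C/\eta$. The vector $\Theta$ is log-concave with covariance at most $3\eta^{-2}I$, so (2) gives
$$\operatorname{Var}\langle S(\Theta),A\rangle\le C\eta^{-4}|A|^2.$$
Adding the two bounds gives $\operatorname{Var}\langle\tau,A\rangle\le C\eta^{-16}|A|^2$. By Lemma 1(a), $N$ is $C\eta^{-8}$-thin.

*Step 4: interpolation.* Let $\Sigma=B_0^\top B_0+\Gamma_0$, $B_t=(1-t)B_0+tB_1$ and $\Gamma_t=\Sigma-B_t^\top B_t$. By convexity, $\Gamma_t\succeq0$. For a 1-Lipschitz $\varphi$ on $\mathbb R^k$ and $\sigma>0$, put
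$$\varphi_t(x)=\mathbb E\varphi(x+G_{\Gamma_t+\sigma^2I}).$$
The second partial derivatives of $\varphi_t$ are bounded by $1/\sigma$.

Let $u_a$ be the columns of $B_1-B_0$, and $v_b$ those of $B_t$. Set $f_a(y)=\partial_a\varphi_t(B_t^\top y)$, so that $\nabla f_a(y)=\sum_bv_b\,\partial_{ab}\varphi_t(B_t^\top y)$. Differentiating both $B_t$ and $\Gamma_t$ gives
$$\frac d{dt}\mathbb E\varphi_t(B_t^\top Y)=\sum_a\mathbb E\big[u_a^\top Yf_a(Y)-u_a^\top\nabla f_a(Y)\big].$$
By (10) and the definition of $N$, the $a$th term has absolute value at most $(k/\sigma)(N(u_a)+C\eta)$.

At each endpoint, removing the noise of sizes $\sigma$ and $\eta$ costs at most $\sqrt k(\sigma+\eta)$. The left side of (3) is thus at most
$$2\sqrt k(\sigma+\eta)+\frac k\sigma\big(N(B_1-B_0)+Ck\eta\big).$$
Choosing $\sigma=\epsilon/(8\sqrt k)$ and $\eta=c\epsilon^2/k^3$ proves the lemma. □

### Theorem 1

*Proof.* Take $N$ from Lemma 2, extended to matrices. Apply Lemma 1(b) with $r=\sqrt k$ and $4\gamma=\epsilon^2/(32k^2)$. Intersect $\mathcal B$ with the $N$-balls of radius $2\gamma$ around the net points. These sets are convex, cover $\mathcal B$, and have $N$-diameter at most $4\gamma$. □

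### Remark 1

*Proof.* For a set $T$ of $j$ coordinates, put $w_T=\mathbf 1_T/\sqrt j$. Suppose $|w|\le1$ and $\max_i|w_i|\le j^{-1/2}$. Expanding the characteristic function gives
$$\mathbb E\sin\big(w^\top\xi+G_{1-|w|^2}\big)=-\tfrac13e^{-1/2}\sum_iw_i^3+O(1/j).$$
The sum of cubes is $j^{-1/2}$ for $w_T$. It is at most $\frac58j^{-1/2}$ for $(w_T+w_{T'})/2$ when $|T\cap T'|\le j/2$. For $j=\lfloor c/\epsilon^2\rfloor$, no convex piece can therefore contain both $w_T$ and $w_{T'}$. A greedy choice gives at least $\binom nj/(2^jn^{j/2})$ sets with such pairwise intersections. This exceeds $n^{j/3}$ for large $n$. □

### Theorem 2

*Proof.* Let $N$ be the $K$-thin seminorm of Lemma 2, and put $\gamma=\epsilon^2/(96k^3)$. By Lemma 1(b), the unit ball of $\mathbb R^n$ has a $\gamma$-net $\{u_i\}$ for $N$ of size $n^{(k/\epsilon)^C}$. Let $f_i$ be a subgradient of $N$ at $u_i$. Then $\langle f_i,u_i\rangle=N(u_i)$, $\langle f_i,\cdot\rangle\le N$ and $|f_i|\le K$. It follows that
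$$N(u)\le\max_i\langle f_i,u\rangle+2\gamma\qquad(|u|\le1).$$

Take $F=\{f_i\}$ and start from $P=0$. While some column $u$ of $(I-P)B$ has $\langle f_i,u\rangle>\gamma$, add $f_i$ to the range of $P$. Each step lowers $|(I-P)B|^2$ by at least $\gamma^2/K^2$, so there are at most $kK^2/\gamma^2$ steps. At the end, $N(B-PB)\le3k\gamma$, and Lemma 2 applies to $B$ and $PB$. □

### Lemma 3

*Proof.* Let $\Lambda(t)=\log\mathbb Ee^{t^\top\xi}$ and $\kappa_j=\nabla^j\Lambda(0)$. Constants $C_j$ depend only on $j$. For a symmetric tensor $T$ of order $j$, define the Appell polynomial
$$p_T(x)=\big\langle T,\ \nabla_t^je^{t^\top x-\Lambda(t)}\big|_{t=0}\big\rangle.$$
For $j\ge1$ we have $\mathbb Ep_T(\xi)=0$ and $\partial_ip_T=j\,p_{T(e_i,\cdot)}$. By (2) and induction, $\|p_T(\xi)\|_2\le C_j|T|$.

Differentiate the identities
$$\mathbb E[\xi e^{t^\top\xi-\Lambda(t)}]=\nabla\Lambda,\qquad\mathbb E[\xi\xi^\top e^{t^\top\xi-\Lambda(t)}]=\nabla^2\Lambda+\nabla\Lambda\nabla\Lambda^\top$$
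$j$ times at zero. The first gives $\kappa_{j+1}(u,T)=\mathbb E[u^\top\xi\,p_T(\xi)]$. So $\kappa_{j+1}$, viewed as a map from tensors of order $j$ to $\mathbb R^n$, has norm at most $C_j$. The second gives
$$\kappa_{j+2}(A,T)=\operatorname{Cov}(\xi^\top A\xi,p_T(\xi))-\sum_{i=1}^{j-1}\binom ji\big\langle A,(\kappa_{i+1}\otimes\kappa_{j-i+1})T\big\rangle,$$
where $\otimes$ is the tensor product of the maps just described. Since $\operatorname{Var}(\xi^\top A\xi)\le C|A|^2$, the right side is at most $C_j|A||T|$ in absolute value.

Thus, for each $j\ge3$, the map $M(u,v)=\kappa_j(u,v,\cdot)$ satisfies (4) with $K=C_j$. Let $N_j$ be the resulting thin seminorm, and put $N=\sum_{j=3}^mN_j$, extended to matrices.

Now compare $B^\top\xi+G_\Gamma$ with $B^{*\top}\xi$. Both are centered and log-concave, and their covariances differ by at most $\delta$. By telescoping, their joint cumulants of order $3\le j\le m$ differ by at most $j2^{j-1}N(B-B^*)$.

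Both laws lie in a fixed compact set of log-concave laws on $\mathbb R^k$. On this set the cumulants are continuous, and they separate points because the tails are exponential. Finitely many cumulants, known to finite accuracy, therefore determine a law to within $\epsilon/2$. So there are $m$ and $\delta$, depending only on $k$ and $\epsilon$, for which the conclusion holds whenever $N(B-B^*)\le2\delta$.

Finally, each entry of $\kappa_j$, $j\le m$, is a fixed polynomial in the means of monomials of bounded variance. By Chebyshev's inequality and a union bound, polynomially many observations estimate all entries to any prescribed inverse polynomial accuracy, with probability $0.99$. Define $\hat N$ from the estimates, accurately enough that $|\hat N(U)-N(U)|\le\delta|U|/(4\sqrt{nk})$ for all $U$. Then $\hat N$ is thin, and $\hat N(B-B^*)\le\delta$ implies $N(B-B^*)\le2\delta$. □

### Theorem 3

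*Proof.* Write $b^*=b(w^*)$ and $B^*=B(w^*)$, so that $B^*\in\mathcal B$ and $|b^*|^2+|B^*|^2\le k$. Condition on the success of Lemma 3. Let $\gamma$ be a sufficiently small constant depending on $k$ and $\epsilon$. Constants in $O(\gamma)$ depend only on $k$ and $K$. Rounding to polynomially many bits is absorbed in these terms.

**(a)** Choose the grid in Algorithm 1 so that, for every possible $(b^*,B^*)$, some grid point satisfies
$$|b^\circ-b^*|\le\gamma,\qquad B^{*\top}B^*\preceq\Sigma\preceq B^{*\top}B^*+\gamma I.$$
Its size is constant. The largest violation in (5) is a convex function of $w$. The ellipsoid method [11] minimizes it to accuracy $\gamma$, in polynomial time, over the rational polyhedron of $w\in W$ for which all entries of $b(w)$ and $B(w)$ lie in $[-2,2]$.

By Lemma 1(b), with probability at least $1-e^{-5}$ some draw has $\hat N(B^*-\lambda g)\le\gamma$. For that draw and the grid point above, $w^*$ satisfies (5). The algorithm therefore records a pair with $\Gamma\succeq0$ and
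$$|b(w)-b^*|\le3\gamma,\qquad\hat N(B(w)-B^*)\le3\gamma,\qquad\|B(w)^\top B(w)+\Gamma-B^{*\top}B^*\|\le2\gamma.$$
Lemma 3 completes the proof of (a).

**(b)** We must now match the covariance, which means solving a fixed number of quadratic equations. Such systems are tractable by themselves (Barvinok [2]), but we must also stay in the right piece. The plan is to split $B^*$ into a part of dimension $O(\log n)$, which can be enumerated, and a remainder, which can be replaced by a random trade.

*Step 1: free directions.* Let $\mathcal E$ be the span of $B(w)$ over the affine subspace defined by the equalities. Let $\mathcal V\subset\mathcal E$ consist of the changes in $B$ caused by those changes in $w$ that affect neither $b$ nor the left side of any constraint. Its codimension in $\mathcal E$ is at most $k+\ell+1$. If $(b,B)$ is attainable in $W$, so is $(b,B+U)$ for every $U\in\mathcal V$.

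Put $D=\lceil\gamma^{-2}\log n\rceil$. Let $\mathcal T$ be a $\gamma$-net of the unit sphere of symmetric $k\times k$ matrices. For $\theta\in\mathcal T$, let $E_\theta$ be the span of the top $D$ eigenvectors of the quadratic form $U\mapsto\langle\theta,U^\top U\rangle$ on $\mathcal V$. Set
$$S_0=(\mathcal E\cap\mathcal V^\perp)+\sum_{\theta\in\mathcal T}E_\theta.$$
If $\dim\mathcal V\le D$, take $S_0=\mathcal E$ instead. The remainder below is then zero, and Step 3 is skipped.

*Step 2: splitting $B^*$.* Let $J=\lceil k/\gamma^2\rceil$. For $j=0,\dots,J-1$, draw a standard normal $g_j\in\mathbb R^{n\times k}$. Compute a subgradient $f_j$ of $\hat N$ at $g_j$ from top singular vectors. Let $S_{j+1}$ be spanned by $S_j$ and the orthogonal projections onto $\mathcal E$ of $f_j$ and of all $H\theta$, with $H\in S_j$ and $\theta$ symmetric. Then $\dim S_{j+1}\le(k^2+1)\dim S_j+1$, so $\dim S_J=O(\log n)$.

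Let $\Pi_j$ be the orthogonal projection onto $S_j$, and put $R_j=B^*-\Pi_jB^*\in\mathcal V$. Since $R_j$ is independent of $g_j$, Lemma 1(b) applies successively. With inverse polynomial probability,
$$\hat N(R_j-\lambda g_j)\le\gamma\quad\text{for all }j<J.$$
Assume this event occurs.

The matrices $\Pi_{j+1}R_j$ are orthogonal, and their squared norms sum to at most $k$. Fix $j$ with $|\Pi_{j+1}R_j|\le\gamma$, and write $H=\Pi_jB^*$ and $R=R_j$. Then
$$\hat N(R)\le\hat N(\lambda g_j)+\gamma=\langle f_j,\lambda g_j\rangle+\gamma\le\langle f_j,R\rangle+2\gamma\le(K+2)\gamma.$$
The last step uses $|f_j|\le K$ and the fact that the projection of $f_j$ onto $\mathcal E$ lies in $S_{j+1}$. In the same way, $|\langle H\theta,R\rangle|\le\sqrt k\,\gamma$ for every symmetric $\theta$ of norm one. Hence
$$\hat N(B^*-H)=O(\gamma),\qquad B^{*\top}B^*=H^\top H+R^\top R+O(\gamma).\tag{11}$$

*Step 3: replacing the remainder.* Let $U_\theta$, $\theta\in\mathcal T$, be independent centered normal vectors in $E_\theta$, each with covariance $1/D$ times the identity of $E_\theta$. Put $Q_\theta=\mathbb EU_\theta^\top U_\theta$. If $R\ne0$, put $Q=R^\top R/|R|^2$. All these matrices are positive semidefinite with trace one, and so have Frobenius norm at most one.

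The number $\langle\theta,Q_\theta\rangle$ is the average of the top $D$ eigenvalues of the form defined by $\theta$. Since $R\in\mathcal V$ is orthogonal to $E_\theta$, we have $\langle\theta,Q\rangle\le\langle\theta,Q_\theta\rangle$ for every $\theta\in\mathcal T$. By the separation theorem, $Q$ is within $2\gamma$ of the convex hull of the $Q_\theta$.

A fixed finite grid therefore contains coefficients $c_\theta$ with $\sum c_\theta^2\le k$ and
$$\sum_\theta c_\theta^2Q_\theta=R^\top R+O(\gamma).$$
If $R=0$, take all $c_\theta=0$.

The matrix $U=\sum_\theta c_\theta U_\theta\in\mathcal V$ is normal. Its covariance has operator norm at most $k/D$ and trace at most $k$. By Jensen's inequality and thinness,
$$\mathbb E\hat N(U)\le K\sqrt{k\log n/D}=O(\gamma).$$
Each entry of $U^\top U$ and of $H^\top U$ has variance at most $2k^2/D=O(\gamma^2)$. So, with probability at least $1/2$,
$$\hat N(U)=O(\gamma),\qquad H^\top U=O(\gamma),\qquad U^\top U=R^\top R+O(\gamma).\tag{12}$$

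*Step 4: the list.* Enumerate a $\gamma$-net of the ball of radius $\sqrt k$ in $\mathbb R^k\times S_J$. The dimension is $O(\log n)$, so the net has polynomial size. For each net point, use convex quadratic programming to find $w\in W$ with $(b(w),B(w))$ nearest to it. For each grid vector $(c_\theta)$, change $w$ so as to add $U$ to $B(w)$, and record the result. We round $U$ within the rational subspace $\mathcal V$, so feasibility is exact.

The pair $(b^*,H)$ is attainable because $R\in\mathcal V$. Hence some recorded decision has $b=b^*+O(\gamma)$ and $B=H+U+O(\gamma)$. By (11) and (12),
$$\hat N(B-B^*)=O(\gamma),\qquad B^\top B=B^{*\top}B^*+O(\gamma).$$
Lemma 3 now applies with $\Gamma=0$. Repeating Steps 2–4 polynomially many times raises the success probability to $0.9$. □

### Theorem 4

*Proof.* **(a), (b)** Since $\rho$ is continuous and $\mathcal L_R$ is compact, there is $\gamma>0$ such that $|\rho(\nu)-\rho(\nu')|\le\epsilon/3$ whenever $\nu\in\mathcal L_R$, $\nu'\in\mathcal L$ and $d(\nu,\nu')\le4\gamma$. Fix a finite $\gamma$-net $\nu_1,\nu_2,\dots$ of $\mathcal L_R$, in order of decreasing $\rho$. Sufficiently close finitely supported approximations of these laws are built into the algorithm. They do not depend on the instance.

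After rescaling by $1/R$, apply Theorem 3 so that its accuracy is $\gamma$ in the original units. Discard pairs in which some attribute of $X_w+G_\Gamma$ has $L^2$ norm above $2R$. For small $\gamma$, this removes no pair within $\gamma$ of $\mathcal L_R$.

Estimate every distance $d(X_w+G_\Gamma,\nu_i)$ to within $\gamma$ from fresh observations. In fixed dimension, empirical laws with bounded second moments converge in $d$ at a polynomial rate. So polynomially many observations make all estimates correct with probability $0.99$. Find the smallest $i$ for which some estimate is at most $3\gamma$, and return the corresponding $w$. If there is none, return any point of $W$.

Let $w^*$ come within $\epsilon/3$ of the supremum in (1), and let $\nu_{i^*}$ be within $\gamma$ of its law. With probability $0.9$, some pair is within $2\gamma$ of $\nu_{i^*}$, and then $i\le i^*$. The returned pair is within $4\gamma$ of $\nu_i$. Therefore
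$$\rho(X_w+G_\Gamma)\ge\rho(\nu_i)-\epsilon/3\ge\rho(\nu_{i^*})-\epsilon/3\ge\rho(X_{w^*})-2\epsilon/3.$$
In case (a), $\Gamma=0$. In case (b), $\rho(X_w)\ge\rho(X_w+G_\Gamma)$. Either way, (1) holds.

**(c)** Suppose $\rho(Z+G_\Gamma)>\rho(Z)$ for some $Z\in\mathcal L$. Every log-concave law is a limit of affine images of uniform laws on convex bodies, and hence on rational polytopes. By continuity, we may assume that $Z=b_0+B_0^\top\zeta$ and $\Gamma=A^\top A$. Here $b_0$, $B_0$ and the $k\times k$ matrix $A$ are rational, and $\zeta$ is the standardized uniform law on a fixed rational polytope. In particular, $\zeta$ can be sampled efficiently to any precision.

Choose $R$ with $Z+G_\Gamma\in\mathcal L_R$. Choose $\epsilon,\gamma>0$ so that
$$\rho(Z+G_{q\Gamma})<\rho(Z+G_\Gamma)-\epsilon\qquad(0\le q\le\gamma).\tag{13}$$

A Label Cover instance is a bipartite graph with edge set $E$ and, for each edge $e=(v,u)$, a map $\pi_e$ from the labels of $v$ to the labels of $u$. A labeling satisfies $e$ if $\pi_e$ sends the label of $v$ to that of $u$. By the PCP theorem and Raz [25], for some fixed label sets it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\gamma$ can. By duplicating edges, we may assume $|E|$ is a perfect square.

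Let $W$ consist of all assignments of a probability vector $w_x$ on labels to each vertex $x$, such that $\pi_e$ carries $w_v$ to $w_u$ for every edge. If $W$ is empty, the instance is not satisfiable. Otherwise, take independent standard normal vectors $g_{e,i}\in\mathbb R^k$ and put
$$X_w=Z+|E|^{-1/2}\sum_{e=(v,u)}\sum_iw_u(i)\,A^\top g_{e,i}.$$
This is an instance with log-concave factors $(\zeta,g)$. The law of $X_w$ is that of $Z+G_{q(w)\Gamma}$, where
$$q(w)=\frac1{|E|}\sum_{e=(v,u)}|w_u|^2.$$

Drawing labels independently from the $w_x$ satisfies an expected fraction $q(w)$ of the edges. So $q\le\gamma$ throughout $W$ in the negative case. In the positive case, a satisfying labeling gives $q=1$. Then, by (1) and (13), the algorithm returns $w\in W$ with $q(w)>\gamma$ with probability at least $2/3$. This condition can be checked exactly, so we obtain a randomized test with one-sided error. Hence NP = RP. □

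### Corollary 1

*Proof.* The convex quadratic function $\|X_w\|_2^2$ is positive on $W$ and attains its minimum at a rational point of polynomial size. Also, $W$ is the sum of its recession cone and a polytope $W_0$ with vertices of polynomial size. So, for some polynomially bounded $L$, we have $\|X_w\|_2\ge2^{-L}$ on $W$ and $\|X_w\|_2\le2^L$ on $W_0$.

Write $w=w_0+y$ accordingly, and fix a small $\gamma>0$. If $\|X_w-X_{w_0}\|_2>2^L/\gamma$, shrink $y$ until equality holds. This changes $X_w/\|X_w\|_2$ by $O(\gamma)$ in $L^2$. Since $\rho$ is scale invariant and uniformly continuous on $\mathcal L_1$, its value changes arbitrarily little when $\gamma$ is small.

A nearly optimal position therefore has $2^iX_w\in\mathcal L_2$ for some integer $i$ with $|i|\le L+O(1)$. Run the algorithm of Theorem 4 with $R=2$ for each such $i$. Estimate $\rho$ for each output, after normalizing it, from fresh observations and a finite table of values on $\mathcal L_1$. Return the best output. □
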